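# Minimum Cost Structurally Observable Networks: A Counterexample and Short Proofs of Two Corrected Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center that reads only a few agents of a linear network can recover every state if the links are well chosen. Kruzick, Pequito, Kar, Moura, and Aguiar gave an algorithm for choosing them. Their main theorem asserts that it finds a cheapest network that remains structurally observable when up to $k$ sensors fail. A three-sensor example shows that this is false as printed. This paper gives short proofs of two corrected theorems. Both keep the original network model, with free self-loops, and the cost used in the original proof, in which each output pays for its own backbone route. First, the unchanged algorithm is optimal if the $k$ failures may include outputs. Second, if only sensors fail, it becomes optimal once its input is repriced and its result is pruned. If shared backbone links are instead charged only once, the sensor failure problem is NP-hard.

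**Index Terms:** structural observability, node failures, minimum cost, rooted connectivity

## I. Introduction

Consider a team of sensors or robots, each of which updates a scalar state from the states of its neighbors. A backbone network carries a few of these states to a fusion center, which must infer the rest. The team follows the dynamics

$$\mathbf x(n+1)=A\mathbf x(n),\qquad \mathbf y(n)=C\mathbf x(n).\tag{1}$$

Every link used by $A$ or $C$ has a cost. The designer wants the cheapest zero pattern for which (1) can be made observable after any $k$ or fewer sensors are lost.

Reference [1] approaches this question by computing a cheapest subgraph with $k+1$ disjoint paths from every sensor to the center. Its main result, Theorem 3 of the arXiv version, states that the resulting design is optimal. All references to [1] below are to that version.

**Remark 1 (Scope).** The printed statement cannot be proved, because it is false. A directly measured sensor stays observable whichever other sensors fail, so it does not need $k+1$ paths (Example 1). Separately, the objective in [1] charges a shared backbone link once, while the proof charges it once per output (Remark 3). With the per-output cost, and with no added hypothesis on the network or on $k$, we prove two repairs. Theorem 1 keeps the algorithm and lets outputs fail as well as sensors. Theorem 2 keeps the failure model and amends the algorithm.

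The argument in [1] invokes the cactus characterization of structural observability, builds a cactus patch for each failure set, and then proves optimality by a separate reverse construction. Here feasibility and optimality follow together from one equivalence. Beyond elementary linear algebra, the correctness proofs quote only Menger's theorem.

Several ingredients are known. The reduction to rooted connectivity is that of [1], which extends the failure-free design in [2]. With self-loops, structural observability reduces to reachability. This is a special case of the theory begun by Lin [3]; see also [4, Theorem 2]. We prove it directly, using the forest with distinct loop weights of Sundaram and Hadjicostis [5].

The two failure models also have counterparts in source location, where one buys sources in a fixed graph. A source is exempt from the connectivity demand in [6], but receives only a limited credit in a variant due to Fukunaga. Kortsarz and Nutov [7] solve the latter, for unit credits and uniform demands, through rooted connectivity. Theorem 2 treats exempt nodes when the links must be bought as well. We are not aware of an earlier use of its repricing step.

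Section II collects the tools, and Section III fixes the model. Section IV contains the counterexample, the algorithms, and their proofs. Section V summarizes the results.

## II. Background Concepts

### A. Graph Theory Concepts

Graphs are finite and directed, without parallel links. Paths repeat no node. Distinct paths are **internally node-disjoint** if no internal node of one lies on another. We write $H-U$ for the result of deleting the nodes in $U$ from $H$.

**Menger's theorem** [8]. *Let $x\ne z$ be nodes with no link from $x$ to $z$. There are $k+1$ internally node-disjoint paths from $x$ to $z$ if and only if $x$ still reaches $z$ after deletion of any set of at most $k$ other nodes.*

### B. Optimal Connectivity Problems

Given nonnegative link costs, a root $z$, and a terminal set $\mathcal X$, a **minimum $z$-rooted $(k+1)$-node-connected Steiner subgraph** is a cheapest subgraph with $k+1$ internally node-disjoint paths from each terminal to $z$. If one exists and every link of positive cost leaves a terminal, it can be found in polynomial time [9]. This result is used only for running times.

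### C. Structural System Theory

System (1), with $N$ states, is **observable** if every nonzero initial state produces a nonzero output at some time. By the Cayley–Hamilton theorem, the first $N$ times suffice. The scalars may come from $\mathbb R$, $\mathbb C$, or any field with at least $N$ elements.

A pair $(\tilde A,\tilde C)$ of zero-one matrices is **structurally observable** if some observable pair $(A,C)$ vanishes wherever $(\tilde A,\tilde C)$ does. Its graph has a link from state $j$ to state $i$ when $\tilde A_{ij}=1$, and from state $j$ to output $i$ when $\tilde C_{ij}=1$.

**Lemma 1 (Reachability).** *If every state has a self-loop, then $(\tilde A,\tilde C)$ is structurally observable if and only if every state reaches an output.*

**Proof.** Column $x$ of $CA^n$ consists of sums over walks from $x$ to the outputs. If $x$ reaches no output, this column is always zero, and observability fails.

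Conversely, at each state keep the first link of a shortest path to the set of outputs. Give these links weight $1$, the self-loops distinct weights $a_v$, and all other links weight $0$. The kept links lead from each state $x$ along a single path to an output $o(x)$. Let $P_x$ be the set of states on this path, including $x$.

For initial state $\alpha$, the formal series $\xi_v=\sum_{n\ge0}\mathbf x_v(n)s^{-n-1}$ satisfy $(s-a_v)\xi_v=\alpha_v+\sum_u\xi_u$, where the sum runs over kept links $(u,v)$. Hence, for each output $y$,

$$\sum_{n\ge0}\mathbf y_y(n)s^{-n-1}=\sum_{x:\,o(x)=y}\alpha_x\prod_{v\in P_x}\frac1{s-a_v}.$$

If $\alpha\neq0$, choose $x$ with $\alpha_x\ne0$ and $|P_x|$ largest. Any other $u$ with $x\in P_u$ has a longer path, so $\alpha_u=0$. Exactly one term for the output $o(x)$ therefore has a pole at $a_x$, and this output is not identically zero. ∎

## III. Formal Network Description

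The **physical network** $\mathcal G_P$ consists of $N$ sensors $\mathcal X$, backbone nodes $\mathcal Q$, and a fusion center $z$. Links run from sensors to sensors or backbone nodes, and from backbone nodes to backbone nodes or $z$. They have nonnegative costs $w_P$, and each sensor has a free self-loop. As in [1, Theorem 3], we assume throughout that each $q\in\mathcal Q$ reaches $z$. Fix a cheapest route from $q$ to $z$, and let $d(q)$ be its cost.

Each physical link $(x,q)$ from a sensor to the backbone defines an **output** $y_{(x,q)}$, whose **owner** is $x$. Let $\mathcal Y$ be the set of outputs. The graph $\mathcal G$ on $\mathcal X\cup\mathcal Y$ has two kinds of links:

- **Sensor links** are the physical links between distinct sensors, with cost $c=w_P$.
- **Output links** are the links $(x,y_{(x,q)})$, with cost $c=w_P(x,q)+d(q)$.

Thus an output can be entered only from its owner.

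A **design** is a set $H$ of links of $\mathcal G$. Together with all self-loops, it is the graph of a pair $(\tilde A,\tilde C)$. Including all the loops loses no generality, since they are free and may be given weight zero. A sensor is **probed** in $H$ if $H$ contains one of its output links.

The **per-output cost** of a design is

$$c(H)=\sum_{e\in H}c(e).\tag{2}$$

The **shared cost** $F(H)$, defined in [1, eq. (7)], sums $w_P$ over the set of physical links used. It counts a backbone link once even if several outputs are routed through it. The proof in [1] identifies $F$ with $c$. They agree when no backbone link of positive cost carries two outputs.

## IV. Network Design Problem

A design **survives** a set $U\subseteq\mathcal X\cup\mathcal Y$ if its pair is structurally observable after the rows and columns indexed by $U$ are removed. A system with no states counts as observable. By Lemma 1,

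$$H\text{ survives }U\iff\text{every sensor outside }U\text{ reaches an output in }H-U.\tag{3}$$

Fix an integer $k\geq0$. A design is **sensor-robust** if it survives every $U\subseteq\mathcal X$ with $|U|\le k$. It is **fully robust** if it survives every $U\subseteq\mathcal X\cup\mathcal Y$ with $|U|\le k$. The problem posed in [1, eqs. (13)–(17)] asks for a cheapest sensor-robust design.

Write $H^+$ for $H$ together with $z$ and a free link from every output to $z$. Since free links do not affect the minimization, the algorithm of [1] can be stated as follows.

> **Algorithm 1** (from [1])
>
> **Input:** $\mathcal G_P$ and $k$.
>
> **Steps 1–3:** Compute the distances $d(q)$ and form $\mathcal G$ with its costs $c$.
>
> **Step 4:** Find a cheapest link set $H$ such that $H^+$ has $k+1$ internally node-disjoint paths from every sensor to $z$.
>
> **Steps 5–6:** Add all self-loops to $H$ and return the corresponding pair $(\tilde A,\tilde C)$.

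Theorem 3 of [1] claims that this is a cheapest sensor-robust design under the following hypothesis.

**(P)** Every sensor has $k+1$ internally node-disjoint paths in $\mathcal G_P$ that end in $\mathcal Q$.

**Example 1 (Counterexample).** Let $k=1$. Take sensors $x_1,x_2,x_3$, backbone nodes $q_1,q_2,q_3$, and links

$$x_i\to q_i\to z\quad(i=1,2,3),\qquad x_1\rightleftarrows x_2,\qquad x_3\to x_1,\qquad x_3\to x_2.$$

The three links leaving $x_3$ cost $2$ each, and the others cost $1$. Hypothesis (P) holds, even with distinct endpoints. No backbone link is shared, so $F=c$. The output links cost $2,2,3$.

Step 4 must buy two links at every sensor. It buys both links at each of $x_1$ and $x_2$, and the two sensor links at $x_3$, for a total of $3+3+4=10$. However, the three output links alone form a sensor-robust design of cost $7$. Pruning the algorithm's design is not enough, since its cheapest sensor-robust subset costs $8$.

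The proof in [1] fails where it deduces $k+1$ disjoint paths from tolerance of $k$ sensor failures. The separating sets in Menger's theorem may contain outputs. Allowing such sets to fail gives the problem that Algorithm 1 does solve.

**Theorem 1 (Main Result, Original Algorithm).** *If a fully robust design exists, as it does under (P), then Algorithm 1 returns a fully robust design of minimum per-output cost.*

**Proof.** By (3), a design $H$ is fully robust exactly when each sensor reaches $z$ in $H^+$ after deletion of any $k$ or fewer nodes other than itself and $z$. No sensor has a link directly to $z$, so Menger's theorem gives

$$H\text{ is fully robust}\iff H\text{ satisfies the constraint of Step 4}.\tag{4}$$

Step 4 therefore minimizes $c$ over precisely the fully robust designs.

Under (P), stop each of the $k+1$ paths from a sensor $x$ at its first backbone node. The shortened paths have distinct last links and share no sensor but $x$. They give paths in $\mathcal G$ to distinct outputs, so the set of all links satisfies the constraint of Step 4. ∎

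In particular, the existence and feasibility claims of [1, Theorem 3] hold for every $k$. Its optimality claim holds for $k=0$ with cost $c$.

We now return to failures of sensors only. Step 4 makes a probed sensor buy at least $k$ links that it does not need. The remedy is to deduct the price of its $k$ cheapest sensor links from its output link beforehand, and to discard the unneeded links afterwards.

For a sensor $x$, let $e_x$ be a cheapest output link and $p(x)$ its cost. Let $B_x$ consist of $k$ cheapest sensor links leaving $x$, with total cost $b(x)$. Set $p(x)=\infty$ or $b(x)=\infty$ if the respective links do not exist. Call $x$ **forced** if $p(x)$ is finite and $p(x)\le b(x)$.

> **Algorithm 2**
>
> **Input:** $\mathcal G_P$ and $k$.
>
> **Step 1:** Form $\mathcal G$ and delete all outputs except the heads of the links $e_x$. At each forced sensor $x$, replace the outgoing sensor links by $k$ links of cost $c=0$ to new outputs owned by $x$, and redefine $B_x$ to be these links. Call the result $\hat{\mathcal G}$.
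>
> **Step 2:** Set $\hat c(e_x)=p(x)-c(B_x)\ge0$ wherever $e_x$ exists. Set $\hat c=c$ on all other links.
>
> **Step 3:** Apply Step 4 of Algorithm 1 to $\hat{\mathcal G}$ with costs $\hat c$, obtaining $T$.
>
> **Step 4:** At each sensor $x$ with $e_x\in T$, delete the other outgoing links. Return the pruned design $\pi(T)$, with all self-loops added.

**Theorem 2 (Main Result, Original Failure Model).** *If a sensor-robust design exists, as it does under (P), then Algorithm 2 returns a sensor-robust design of minimum per-output cost.*

**Proof.** Existence under (P) follows from Theorem 1. Statements (3) and (4) hold in $\hat{\mathcal G}$ for the same reasons as in $\mathcal G$. In either graph, (3) has two consequences.

1. At least $k+1$ links leave each sensor of a fully robust design, and each unprobed sensor of a sensor-robust design. Otherwise, deleting their heads would cut that sensor off.
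2. Replacing all links leaving $x$ by $e_x$ preserves sensor-robustness, because a surviving path that meets $x$ can end through $e_x$.

*Pruning.* Let $T$ be fully robust in $\hat{\mathcal G}$. A forced sensor $x$ has only $k+1$ available links, so $e_x\in T$ by fact 1. Pruning thus removes every link to a new output, and $\pi(T)$ is a design in $\mathcal G$. It is sensor-robust by fact 2. Whenever $e_x\in T$, at least $k$ other links of $T$ leave $x$, and together they cost at least $c(B_x)$. The links of $T$ leaving $x$ then have total $\hat c$-cost at least $p(x)$. Hence

$$c(\pi(T))\le\hat c(T).\tag{5}$$

*Padding.* Let $H$ be a cheapest sensor-robust design in $\mathcal G$, and let $S$ be the set of sensors that are probed in $H$ or forced. The links leaving any $x\in S$ cost at least $p(x)$ in total. This is clear if $x$ is probed; otherwise they cost at least $b(x)\ge p(x)$ by fact 1. By fact 2, we may therefore assume that $e_x$ is the only link leaving each $x\in S$. Then

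$$T_H=H\cup\bigcup_{x\in S}B_x$$

is a design in $\hat{\mathcal G}$ with $\hat c(T_H)=c(H)$.

To show that $T_H$ is fully robust, take a set $U$ of at most $k$ nodes and a sensor $x\notin U$. Outputs unused by $T_H$ may be dropped from $U$. Replace each remaining output in $U$ by its owner, obtaining a set $U'$ of at most $k$ sensors. Every sensor outside $U'$ reaches an output in $H-U'$. Such a path also avoids $U$, since it enters its output from the owner. This settles the case $x\notin U'$.

If $x\in U'$, then $x$ owns a used output, so $x\in S$. If $x$ is forced, one of its $k+1$ outputs lies outside $U$. Otherwise, $B_x$ leads to $k$ distinct sensors other than $x$. Since $|U'\setminus\{x\}|\le k-1$, one of them lies outside $U'$, and $x$ reaches an output through it in $T_H-U$. Thus $T_H$ is fully robust.

By (4), the minimizer $T$ in Step 3 exists, is fully robust, and satisfies $\hat c(T)\le\hat c(T_H)$. Together with (5), this gives $c(\pi(T))\le c(H)$. ∎

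In Example 1, no sensor is forced and every output link is repriced to $1$. Step 3 selects all three output links, and pruning leaves the design of cost $7$.

**Remark 2 (Complexity).** Both algorithms run in polynomial time. Each makes one Steiner subgraph computation in which every link of positive cost leaves a sensor, as Section II-B requires. In Algorithm 2 we may replace $k$ by $\min(k,N)$, so at most $N^2$ outputs are added.

**Remark 3 (Shared Backbone Costs).** With $F$ in place of $c$, Algorithm 1 is not optimal even for $k=0$. Take two sensors and no sensor links. For $i=1,2$, join $x_i$ to $q_i$ and to $q_0$ at cost $1$ each. Join $q_1$ and $q_2$ to $z$ at cost $2$ each, and $q_0$ to $z$ at cost $3$. The algorithm uses $q_1$ and $q_2$, giving $F=6$. Routing both sensors through $q_0$ gives $F=5$.

No polynomial time amendment can handle $F$ in general unless $\mathrm P=\mathrm{NP}$. For every fixed $k$, minimizing $F$ over sensor-robust designs is NP-hard, even under (P). To see this, take an instance of set cover [10] in which every element belongs to some set. Create one sensor per element and $k+1$ backbone nodes per set. Join each sensor to all copies of the sets containing its element, and each backbone node to $z$, all at unit cost. Then (P) holds. There are no sensor links, so a design is sensor-robust exactly when it probes every sensor. Its shared cost is the number of its output links plus the number of backbone nodes used. The minimum is therefore $N$ plus the size of a smallest cover.

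## V. Conclusions

Free self-loops turn structural observability into reachability. Menger's theorem then identifies the designs searched by the algorithm of [1] as exactly those that tolerate $k$ failures among sensors and outputs. This proves the algorithm optimal for that problem under per-output costs, and it explains why the algorithm can overpay when only sensors fail. Under the same costs, repricing and pruning solve the sensor failure problem with the same connectivity routine. With shared backbone costs that problem is NP-hard, which leaves approximation as a natural next question.
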